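\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\srg}{srg}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact worst-case rates and efficiency regions of splitting algorithms
for cocoercive equations and smooth convex optimization}
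\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice\~no-Arias and Pustelnik ranked the gradient, forward-backward,
Peaceman-Rachford, and Douglas-Rachford methods by upper bounds on the
Lipschitz constants of their iteration operators. We obtain the ranking by
exact worst-case convergence rates. The main step is to prove that, in convex
optimization, the worst-case rate of the Douglas-Rachford method equals its
rate on scalar quadratics whenever the latter is at least
$\sqrt7-2\approx0.646$. This holds for every step-size and for arbitrary
smoothness and strong convexity constants of the two functions, and it becomes
false for any threshold below $(\sqrt5-1)/2\approx0.618$. A similar result
holds for every relaxation parameter in $\left]0,1\right]$. We deduce optimal
parameters in closed form. The resulting rates are strictly smaller than the
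best possible Lipschitz constant, which we also compute, thereby identifying a
regime that had only been observed numerically. For cocoercive equations we
give the exact rates of the explicit and Douglas-Rachford methods. Finally, we
determine the fastest of the classical algorithms for minimizing the sum of a
smooth strongly convex function and a smooth convex function, together with
its exact rate, for all values of the parameters.
\end{abstract}

\noindent\textbf{Keywords:} Douglas-Rachford splitting, worst-case convergence
rates, Lyapunov functions, cocoercive equations, smooth convex optimization.

\section{Introduction}

Variational models in signal and image processing usually combine a term that
measures the fit to the data with a regularizer. They lead to the problem
\begin{equation}\label{e:intro}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+g(x),
\end{equation}
where $f$ and $g$ are convex functions on a real Hilbert space $\HH$. When both
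functions are smooth and have simple proximity operators, one may use the
explicit (gradient) algorithm (EA), forward-backward splitting (FBS),
Peaceman-Rachford splitting (PRS), or Douglas-Rachford splitting (DRS)
\cite{LM}. All of them converge linearly under strong convexity, and it is
natural to ask which one is the fastest.

Brice\~no-Arias and Pustelnik \cite{BP} studied this question when $f$ is
$\rho$-strongly convex and $\nabla f$ and $\nabla g$ are Lipschitz continuous
with constants $1/\alpha$ and $1/\beta$. They bounded the Lipschitz constant of
each iteration operator, optimized the bounds, and divided the parameter space
according to the smallest one. They also gave bounds for cocoercive equations.
For EA, FBS, and PRS, their optimization bounds are attained by scalar
quadratics \cite{BPHG}. For DRS there are two possible losses: the bound can
exceed the Lipschitz constant, and the Lipschitz constant, which describes a
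single iteration, can exceed the convergence rate. Both losses occur, and the
purpose of this paper is to remove them.

\medskip
\noindent\textbf{Contributions} --
Our main result, Theorem~\ref{t:main}, gives the exact worst-case rate of
relaxed DRS: it is the rate on scalar quadratics, unless that rate is below an
explicit threshold. For DRS the threshold is $\sqrt7-2$, and it cannot be
lowered below $(\sqrt5-1)/2$. Either function may be strongly convex, and one
of them may be nonsmooth. In the setting of \cite{BP}, and in particular
whenever $\rho(\alpha+\beta)\le0.3$, Theorem~\ref{t:tuned} replaces the bound
\begin{equation}\label{e:oldnew}
\frac{1}{1+\max\{\sqrt{\alpha\rho},\sqrt{\beta\rho}/2\}}
\qquad\text{by the exact optimal rate}\qquad
\frac{1}{1+\sqrt{\rho(\alpha+\beta-\alpha\beta\rho)}}.
\end{equation}
It also gives the optimal relaxation parameter.

Second, we compute the exact Lipschitz constant of relaxed DRS
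(Proposition~\ref{p:lip}), which was left open in \cite{BPHG}. For every
step-size, the constant of DRS is strictly larger than the new rate in
\eqref{e:oldnew}. For cocoercive equations there is no such gap, and we obtain
the exact rates of EA and DRS (Proposition~\ref{p:coco}).

Third, we find the exact efficiency regions in the optimization setting of
\cite{BP}, with no restriction on the parameters (Theorem~\ref{t:regions}). For
$\alpha=1$, the region assigned to DRS in \cite{BP} lies inside
$\{\beta>16,\ \rho<1/(16\beta)\}$. The true region starts at $\beta=3$ and
extends beyond $\rho=1/(4\beta)$.

\medskip
\noindent\textbf{Outline} --
Section~\ref{s:prelim} fixes the notation and reviews earlier work.
Section~\ref{s:coco} treats cocoercive equations. Section~\ref{s:opt} contains
the main results and the comparison of the algorithms, and Section~\ref{s:num}
evaluates the formulas on an example. The longer proofs are in the appendices.

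\section{Preliminaries, algorithms, and state-of-the-art}\label{s:prelim}

We write $\scal{\cdot}{\cdot}$ for the inner product of $\HH$, we identify
$\RR^2$ with $\CC$ in examples, and we follow the terminology of \cite{BC}.

\subsection{Fixed point theory}

Consider an algorithm $z_{k+1}=\Phi z_k$ and a class of problems for each of
which $\Phi$ has a unique fixed point $\widehat z$. The \emph{worst-case
Lipschitz constant} and the \emph{worst-case rate} of the algorithm are
\[
\sup\frac{\|\Phi z-\Phi z'\|}{\|z-z'\|}
\qquad\text{and}\qquad
\sup\,\limsup_{k\to\infty}\|z_k-\widehat z\|^{1/k}.
\]
The suprema run over all Hilbert spaces, all problems of the class, and all
$z\ne z'$ or all $z_0$. The second number never exceeds the first.

\subsection{Monotone operator theory}

Let $\cA$ be maximally monotone, and set $J_{\cA}=(\Id+\cA)^{-1}$ and
$R_{\cA}=2J_{\cA}-\Id$. Let $(x,u)$ range over the differences of two points of
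its graph. Then $\cA$ is $\rho$-strongly monotone if
$\scal{x}{u}\ge\rho\|x\|^2$, and $\alpha$-cocoercive if
$\scal{x}{u}\ge\alpha\|u\|^2$. Given a step-size $\tau>0$ and nonnegative
constants $\alpha,\rho,\beta,\mu$, we set
\begin{equation}\label{e:ab}
a_1=\frac{\alpha-\tau}{\alpha+\tau},\qquad
a_2=\frac{1-\tau\rho}{1+\tau\rho},\qquad
b_1=\frac{\beta-\tau}{\beta+\tau},\qquad
b_2=\frac{1-\tau\mu}{1+\tau\mu}.
\end{equation}
The scaled relative graph $\srg U$ of $U\colon\HH\to\HH$ \cite{RHY} consists of
the complex numbers with modulus $\|Uz-Uz'\|/\|z-z'\|$ and argument
$\pm\angle(z-z',Uz-Uz')$, where $z\ne z'$. Let $D[a,b]\subset\CC$ be the closed
disc with diameter $[a,b]$. Then $\srg U\subset D[a,b]$ if and only if
$U-\frac{a+b}{2}\Id$ is $\frac{b-a}{2}$-Lipschitz continuous. Expanding the
squares gives the known equivalences (see \cite{Gis,RHY})
\begin{equation}\label{e:srg}
\begin{aligned}
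\cA\text{ is $\rho$-strongly monotone}&\iff\srg R_{\tau\cA}\subset D[-1,a_2],\\
\cA\text{ is $\alpha$-cocoercive}&\iff\srg R_{\tau\cA}\subset D[a_1,1].
\end{aligned}
\end{equation}

\subsection{Convex analysis}

Let $\Gamma_0(\HH)$ be the set of proper lower semicontinuous convex functions,
and set $q=\|\cdot\|^2/2$. For $\rho,\alpha\ge0$, let $\cF_{\rho,\alpha}$ be
the set of $f\in\Gamma_0(\HH)$ such that $f-\rho q$ and $f^*-\alpha q$ are
convex, where $f^*$ is the Fenchel conjugate. If $\alpha>0$, then by
\cite[Theorem~18.15]{BC}
\begin{equation}\label{e:dual}
f^*-\alpha q\text{ is convex}
\iff q/\alpha-f\text{ is finite and convex}
\iff\nabla f\text{ exists and is $\tfrac1\alpha$-Lipschitz}.
\end{equation}
We write $\prox_f=J_{\partial f}$ and $R_f=R_{\partial f}$. For $a<b$, let
$\cG[a,b]$ be the set of gradients of differentiable functions
$h\colon\HH\to\RR$ such that $h-aq$ and $bq-h$ are convex. This class grows
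with the interval. By Moreau's theorem \cite{Mor}, $\cG[0,1]$ is the set of
proximity operators. Hence
\begin{equation}\label{e:moreau}
\cG[a,b]=\{a\Id+(b-a)\prox_\varphi\;:\;\varphi\in\Gamma_0(\HH)\},
\end{equation}
and $\srg U\subset D[a,b]$ for every $U\in\cG[a,b]$. The following fact is
standard (compare \cite{GB}).

\begin{lemma}\label{l:refl}
If $\alpha\rho<1$, then $\{R_{\tau f}:f\in\cF_{\rho,\alpha}\}=\cG[a_1,a_2]$.
\end{lemma}

\begin{proof}
By \eqref{e:moreau}, every element of $\cG[a_1,a_2]\subset\cG[-1,1]$ is of the
form $R_{\tau f}$ with $f\in\Gamma_0(\HH)$. For any $f\in\Gamma_0(\HH)$, set
$h=\tau f+q$, so that $R_{\tau f}=\nabla(2h^*-q)$. By \eqref{e:dual},
$f\in\cF_{\rho,\alpha}$ if and only if $q/(1+\tau\rho)-h^*$ and
$h^*-\alpha q/(\alpha+\tau)$ are convex, that is, if and only if
$R_{\tau f}\in\cG[a_1,a_2]$.
\end{proof}

\subsection{Algorithms}

To find a zero of $\cA+\cB$, we iterate one of the operators
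\begin{align*}
\textbf{EA:}&\quad\Id-\tau(\cA+\cB),&
\textbf{FBS1:}&\quad J_{\tau\cB}(\Id-\tau\cA),\\
\textbf{relaxed DRS:}&\quad(1-\theta)\Id+\theta R_{\tau\cB}R_{\tau\cA},&
\textbf{FBS2:}&\quad J_{\tau\cA}(\Id-\tau\cB),
\end{align*}
where $\theta>0$. DRS is the case $\theta=1/2$ and PRS is the case $\theta=1$.
For these methods the solution is $\widehat x=J_{\tau\cA}\widehat z$. The
sequence $(J_{\tau\cA}z_k)_{k\in\NN}$ converges at least as fast as
$(z_k)_{k\in\NN}$, and at the same rate if $\cA$ is Lipschitz continuous.
Problem \eqref{e:intro} corresponds to $\cA=\partial f$ and $\cB=\partial g$.
All our results hold for both orders of the two reflections.

\subsection{State-of-the-art on convergence rates}

Sharp constants for relaxed DRS when one term carries all the regularity are
due to Giselsson and Boyd \cite{GB} for functions and to Giselsson \cite{Gis}
for operators. When one operator is strongly monotone and the other is
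cocoercive, \cite[Theorem~5.6]{Gis} gives the rate $1/(1+\sqrt{\beta\rho})$ for
suitable $(\tau,\theta)$, and Ryu, Taylor, Bergeling, and Giselsson
\cite[Theorem~4.1]{RTBG} found the exact Lipschitz constant. The DRS bound of
\cite{BP} is the smaller of the bounds from \cite{GB} and \cite{Gis}, so it
uses the smoothness of only one function at a time.

The closest work is that of Bousselmi, Pustelnik, Hendrickx, and Glineur
\cite{BPHG}, who computed the Lipschitz constant of DRS on
$\cF_{\rho,\alpha}\times\cF_{\mu,\beta}$ numerically. They observed that it
agrees with the scalar quadratic lower bound for small and large step-sizes.
In between they found a further regime, denoted by $T_\mu(\tau)$, which they
left unidentified. All these works estimate a single iteration. Lyapunov
functions that involve function values can be searched for numerically, for
fixed parameters, by semidefinite programming \cite{LRP,UBTG}. Pokutta and
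Stellato \cite{PS} recently characterized the worst-case rate of Nesterov's
method, which is in general worse than its rate on quadratics.

Another line of work changes the algorithm. The variants of PRS with two
different step-sizes in \cite{BR,BRT} achieve, for $\mu=0$, the sharp rate
\begin{equation}\label{e:BR}
\frac{\sqrt{1+\beta\rho}-\sqrt{\rho(\alpha+\beta)}}
{\sqrt{1+\beta\rho}+\sqrt{\rho(\alpha+\beta)}}.
\end{equation}
Those results do not determine the rate of the classical relaxed DRS, for which
both papers quote $1/(1+\sqrt{\beta\rho})$. We return to \eqref{e:BR} in
Remark~\ref{r:main}.

\section{Cocoercive equations}\label{s:coco}

\begin{problem}\label{pb:coco}
Let $\alpha,\beta,\rho>0$ with $\alpha\rho<1$, and set $\mu=0$. Let
$\cA\colon\HH\to\HH$ be $\alpha$-cocoercive and $\rho$-strongly monotone, and
let $\cB\colon\HH\to\HH$ be $\beta$-cocoercive. Find the zero of $\cA+\cB$.
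\end{problem}

One formula describes a step of relaxed DRS here and in the next section. For
$w\in\CC$, set
\[
P(w)=\Big|1-\theta+\theta\,\frac{b_1+b_2}{2}\,w\Big|,\qquad
Q(w)=\theta\,\frac{b_2-b_1}{2}\,|w|.
\]
For $w_0,w_1\in\CC$, write $P_j=P(w_j)$, $Q_j=Q(w_j)$, $X=P_1^2-P_0^2$,
$Y=Q_0^2-Q_1^2$, and
\begin{equation}\label{e:E}
E(w_0,w_1)=
\begin{cases}
\sqrt{(P_1^2Q_0^2-P_0^2Q_1^2)(X^{-1}+Y^{-1})},
&\text{if }XQ_0>YP_0\text{ and }XQ_1<YP_1;\\
\max\{P_0+Q_0,\,P_1+Q_1\},&\text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}\label{p:coco}
For Problem~\ref{pb:coco}, the worst-case rate and the worst-case Lipschitz
constant coincide in each of the following cases.
\begin{enumerate}
\item For EA with $0<\tau<2\alpha\beta/(\alpha+\beta)$, their value is
\begin{equation}\label{e:EA}
\frac{\tau}{2\beta}+\sqrt{\Big(1-\frac{\tau}{2\beta}\Big)^2
-\tau\rho\Big(2-\frac\tau\alpha-\frac\tau\beta\Big)}.
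\end{equation}
\item For relaxed DRS with $\tau>0$ and $\theta\in\left]0,1\right]$, their
value is $\max\{E(a_1,w_*),E(w_*,a_2)\}$, where
$w_*=(1-\tau a_*)/(1+\tau a_*)$ and $a_*=\rho-\ii\sqrt{\rho/\alpha-\rho^2}$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{a:coco} for the proof. With $c=1-\tau/(2\beta)$ and
$K=\tau\rho(2-\tau/\alpha-\tau/\beta)$, the constant for EA in
\cite[Proposition~3]{BP} is $\sqrt{1-K/c}$, while \eqref{e:EA} is
$1-c+c\sqrt{1-K/c^2}$. The latter is strictly smaller by strict concavity of
the square root. The optimal rates of FBS and PRS in that proposition are
already known to be sharp \cite{Gis,BRT}.

\section{Smooth convex optimization}\label{s:opt}

\begin{problem}\label{pb:opt}
Let $\alpha,\beta,\rho,\mu\ge0$ satisfy $\alpha\rho<1$, $\beta\mu<1$,
$\alpha+\beta>0$, and $\rho+\mu>0$. Given $f\in\cF_{\rho,\alpha}$ and
$g\in\cF_{\mu,\beta}$, minimize $f+g$.
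\end{problem}

The setting of \cite{BP} is $\mu=0$ and $\alpha,\beta,\rho>0$. We omit the case
$\alpha\rho=1$, in which PRS with $\tau=\alpha$ terminates after one step.
Since $f+g$ is strongly convex and one of the functions is differentiable,
relaxed DRS has a unique fixed point $\widehat z$. We denote its iterates by
$(z_k)_{k\in\NN}$, and its worst-case rate and Lipschitz constant on
Problem~\ref{pb:opt} by $\rate(\tau,\theta)$ and $\lip(\tau,\theta)$.

\subsection{Linear convergence rates}

Set
\[
\lambda_{ij}=1-\theta+\theta a_ib_j,\qquad
\lambda(\tau,\theta)=\max_{i,j\in\{1,2\}}|\lambda_{ij}|.
\]
By Lemma~\ref{l:refl} we may take $\HH=\RR$, $R_{\tau f}=a_i\Id$, and
$R_{\tau g}=b_j\Id$. These are the scalar quadratics of \cite{BPHG}, with the
indicator function of $\{0\}$ as a limiting case. They show that
\begin{equation}\label{e:sandwich}
\lambda(\tau,\theta)\le\rate(\tau,\theta)\le\lip(\tau,\theta).
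\end{equation}
The first inequality is an equality unless $\lambda(\tau,\theta)$ is small.

\begin{theorem}\label{t:main}
Consider Problem~\ref{pb:opt} and let $\tau>0$.
\begin{enumerate}
\item\label{t:main1} Let $\theta\in\left]0,1\right]$ and set
$c_\theta=\min\{1-2\theta/3,\sqrt{1-\theta}\}$. Then
\[
(\forall k\in\NN)\quad\|z_k-\widehat z\|\le
\sqrt3\,\max\{\lambda(\tau,\theta),c_\theta\}^k\,\|z_0-\widehat z\|.
\]
Hence $\rate(\tau,\theta)=\lambda(\tau,\theta)$ whenever
$\lambda(\tau,\theta)\ge c_\theta$.
\item\label{t:main2} Let $\theta=1/2$. Then
\[
(\forall k\in\NN)\quad\|z_k-\widehat z\|\le
4\,\max\{\lambda(\tau,\tfrac12),\sqrt7-2\}^k\,\|z_0-\widehat z\|.
\]
Hence $\rate(\tau,\frac12)=\lambda(\tau,\frac12)$ whenever
$\lambda(\tau,\frac12)\ge\sqrt7-2$.
\item\label{t:main3} For every $\lambda_0$ with
$1/2<\lambda_0<(\sqrt5-1)/2$, there are constants $\alpha,\beta,\rho,\mu,\tau$
for which $\rate(\tau,\frac12)>\lambda(\tau,\frac12)=\lambda_0$.
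\end{enumerate}
\end{theorem}

When $g$ is merely convex, we obtain a larger range of validity, which is
needed in Section~\ref{s:comp}, and the optimal parameters.

\begin{theorem}\label{t:tuned}
Consider Problem~\ref{pb:opt} with $\mu=0$ and $\beta\rho<1$. Set
\begin{equation}\label{e:sigma}
\sigma=\sqrt{\rho(\alpha+\beta-\alpha\beta\rho)},\qquad
\tau^*=\frac\sigma\rho,\qquad
r_S(\tau)=\max\Big\{\frac1{1+\tau\rho},\,
\frac{\alpha\beta+\tau^2}{(\alpha+\tau)(\beta+\tau)}\Big\}.
\end{equation}
Then $\rate(\tau,\frac12)\ge r_S(\tau)\ge r_S(\tau^*)=1/(1+\sigma)$ for every
$\tau>0$. Moreover:
\begin{enumerate}
\item\label{t:tuned1} If $2\sigma+3\beta\rho\le2$, then, for every $\tau>0$,
$\rate(\tau,\frac12)=r_S(\tau)$ and DRS satisfies
$\|z_k-\widehat z\|\le4\,r_S(\tau)^k\|z_0-\widehat z\|$.
\item\label{t:tuned2} If $\sigma+2\beta\rho\le1$, then the minimum of
$\rate(\tau,\theta)$ over $\tau>0$ and $\theta>0$ is $r^*$, and it is attained
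at $(\tau^*,\theta^*)$, where
\begin{equation}\label{e:relaxed}
r^*=\frac{1-\alpha\rho}{1+\alpha\rho+2\sigma},\qquad
\theta^*=\frac{(1+\sigma)(\sigma+\alpha\rho)}{\sigma(1+\alpha\rho+2\sigma)}.
\end{equation}
\item\label{t:tuned3} If $\sigma+\beta\rho>1$, then
$\rate(\tau^*,\frac12)>\lambda(\tau^*,\frac12)=1/(1+\sigma)$.
\end{enumerate}
\end{theorem}

The next result shows that these optimal rates cannot be proved by bounding
the Lipschitz constant.

\begin{proposition}\label{p:lip}
Consider Problem~\ref{pb:opt}, and let $\tau>0$ and
$\theta\in\left]0,1\right]$.
\begin{enumerate}
\item\label{p:lip1} $\lip(\tau,\theta)=E(a_1,a_2)$. If $\alpha\beta>0$, this
value is attained by two quadratic functions on $\RR^2$.
\item\label{p:lip2} If $\mu=0$ and $0<\beta\rho<1$, then
$\lip(\tau,\frac12)>1/(1+\sigma)$ and $\lip(\tau,\theta)>r^*$.
\end{enumerate}
\end{proposition}

The theorems are proved in Appendices~\ref{a:bal} and~\ref{a:thm}, and the
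proposition in Appendix~\ref{a:lip}. For $(w_0,w_1)=(a_1,a_2)$, the second line
of \eqref{e:E} equals $\lambda(\tau,\theta)$, so the first line is the
unidentified regime $T_\mu$ of \cite{BPHG}. The case $\alpha=\mu=0$ corresponds
to \cite[Theorem~4.1]{RTBG}.

To prove the upper bounds, we first enlarge the classes until
$a_1b_1=a_2b_2$, which puts the iteration in a simple normal form. We then
construct a Lyapunov function from Fenchel-Young inequalities between
\emph{consecutive} iterates. These are weighted inequalities of Zames-Falb type
\cite{ZF,LRP}, and they are not available for general cocoercive operators.
The counterexamples are planar spirals, of the kind used for Nesterov's method
in \cite{PS}.

\begin{remark}\label{r:main}
\begin{enumerate}
\item The hypotheses of parts~\ref{t:tuned1} and~\ref{t:tuned2} of
Theorem~\ref{t:tuned} hold if $\rho(\alpha+\beta)\le0.3$ and
$\rho(\alpha+\beta)\le0.25$, respectively. For fixed $\beta\ge3\alpha$ and
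$\rho\to0$, \eqref{e:oldnew} divides the number of iterations per digit of
accuracy guaranteed in \cite{BP} by a factor tending to a value in
$[2,\sqrt5]$.
\item Let $f$ be strongly convex but nonsmooth and let $g$ be smooth, that is,
$\alpha=\mu=0$. If $\beta\rho\le1/4$, the exact optimal rate of relaxed DRS is
$1/(1+2\sqrt{\beta\rho})$, to be compared with $1/(1+\sqrt{\beta\rho})$ in
\cite{Gis}.
\item We do not claim that a classical method beats the modified schemes of
\cite{BR,BRT}. However, $r^*$ and \eqref{e:BR} are both equal to
$1-2\sigma+O(\sigma^2)$. On ill-conditioned problems, one step-size and a
relaxation parameter therefore give the same rate to first order.
\item When $\lambda(\tau,\frac12)<\sqrt7-2$ and
Theorem~\ref{t:tuned}(\ref{t:tuned1}) does not apply, we do not determine
$\rate(\tau,\frac12)$ in general. It lies between $\lambda(\tau,\frac12)$ and
$\min\{E(a_1,a_2),\sqrt7-2\}$. These cases do not affect the comparison below.
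\end{enumerate}
\end{remark}

\subsection{Comparison of algorithms}\label{s:comp}

We return to the setting of \cite{BP}. After scaling, $\alpha=1$, $\mu=0$,
$\beta>0$, and $0<\rho<1$. Let $r_G^*$, $r_{T_1}^*$, $r_{T_2}^*$, $r_R^*$, and
$r_S^*$ be the infima over $\tau>0$ of the worst-case rates of EA, FBS1, FBS2,
PRS, and DRS. The first four are known:
\begin{equation}\label{e:others}
r_G^*=\frac{1+\beta^{-1}-\rho}{1+\beta^{-1}+\rho}
>r_{T_1}^*=\frac{1-\rho}{1+\rho}
>r_R^*=\frac{1-\sqrt\rho}{1+\sqrt\rho},
\qquad r_{T_2}^*=\frac1{1+2\beta\rho}.
\end{equation}
The upper bounds are \cite[Proposition~5]{BP}. For the lower bounds, take
$f=aq$ and $g=bq$ with $a\in\{\rho,1\}$ and $b\in\{0,1/\beta\}$, as in
\cite[Proposition~1]{BPHG}. Then EA, FBS1, FBS2, and PRS multiply the error by
$1-\tau(a+b)$, $\frac{1-\tau a}{1+\tau b}$, $\frac{1-\tau b}{1+\tau a}$, and
$\frac{(1-\tau a)(1-\tau b)}{(1+\tau a)(1+\tau b)}$, respectively. Minimizing
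the largest modulus over $\tau>0$ gives \eqref{e:others}.

\begin{theorem}\label{t:regions}
Let $\beta>0$ and $0<\rho<1$, and set $\sigma=\sqrt{\rho(1+\beta-\beta\rho)}$.
Then
\[
\min\{r_G^*,r_{T_1}^*,r_{T_2}^*,r_R^*,r_S^*\}=\frac1{1+M},
\qquad\text{where}\quad
M=\max\Big\{\sigma,\ 2\beta\rho,\ \frac{2\sqrt\rho}{1-\sqrt\rho}\Big\}.
\]
The minimum is attained by DRS, FBS2, or PRS if and only if $M$ equals the
first, second, or third number, respectively. In particular:
\begin{enumerate}
\item DRS is strictly faster than the four other algorithms if and only if
\begin{equation}\label{e:region}
\beta>\frac{3-\sqrt\rho}{(1-\sqrt\rho)^3}\qquad\text{and}\qquad
\rho<\frac{1+\beta}{\beta(1+4\beta)}.
\end{equation}
\item If \eqref{e:region} fails, then FBS2 is optimal when
$\beta\sqrt\rho\,(1-\sqrt\rho)\ge1$, and PRS is optimal otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:others}, the second and third numbers are $1/r_{T_2}^*-1$ and
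$1/r_R^*-1$. It is therefore enough to show that $r_S^*=1/(1+M)$ if $\sigma=M$,
and that $r_S^*>1/(1+M)$ if $\sigma<M$.

Suppose that $\beta\rho\ge1$. Then $\sigma\le\sqrt{\beta\rho}<M$. If
$\tau\le\beta$, then $\lambda_{22}\ge1/(1+\beta\rho)$. If $\tau>\beta$, then
$a_1b_1>0$ because $\beta>1$, and so $\lambda_{11}>1/2\ge1/(1+\beta\rho)$.
Thus $r_S^*\ge1/(1+\beta\rho)>1/(1+M)$.

Suppose that $\beta\rho<1$. Theorem~\ref{t:tuned} gives
$r_S^*\ge1/(1+\sigma)$, which settles the case $\sigma<M$. If $\sigma=M$, then
$\beta\rho\le\sigma/2$ and $\sqrt\rho\le\sigma/(2+\sigma)$. Hence
\[
1-\sigma^2=(1-\rho)(1-\beta\rho)\ge
\frac{4(1+\sigma)}{(2+\sigma)^2}\Big(1-\frac\sigma2\Big).
\]
This reduces to $\sigma^2+3\sigma\le2$, so $\sigma<4/7$. Therefore
$2\sigma+3\beta\rho\le7\sigma/2<2$, and Theorem~\ref{t:tuned}(\ref{t:tuned1})
gives $r_S^*=1/(1+\sigma)$.

Finally, the two conditions in \eqref{e:region} are obtained by squaring
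$\sigma>2\sqrt\rho/(1-\sqrt\rho)$ and $\sigma>2\beta\rho$. The last assertion
compares the second and third numbers.
\end{proof}

\section{Numerical illustration}\label{s:num}

The image restoration example of \cite{BP} has $\alpha=1$ and $\rho=0.0022$,
and $\beta$ is set by the regularization parameter. Table~\ref{tab} evaluates
the worst-case formulas for three values of $\beta$; no simulation is involved.
The bounds of \cite{BP} select PRS for $\beta=10$, DRS for $\beta=25$, and FBS2
for $\beta=100$. In all three cases, DRS is in fact the fastest of the five
algorithms in the worst case.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
&$\beta=10$&$\beta=25$&$\beta=100$\\
\hline\hline
PRS, exact optimal rate&0.910&0.910&0.910\\
FBS2, exact optimal rate&0.958&0.901&0.694\\
DRS, optimized bound of \cite{BP}&0.931&0.895&0.810\\
\hline
DRS, exact Lipschitz constant at $\tau^*$&0.872&0.821&0.717\\
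DRS, exact optimal rate&0.865&0.807&0.680\\
Relaxed DRS, exact optimal rate&0.760&0.674&0.513\\
\hline
\end{tabular}
\caption{Worst-case constants for $\alpha=1$, $\rho=0.0022$, and $\mu=0$. The
last three rows come from Proposition~\ref{p:lip} and
Theorem~\ref{t:tuned}.}\label{tab}
\end{table}

\appendix

\section{Proof of Proposition~\ref{p:coco}}\label{a:coco}

The first part of the following lemma is the usual reduction to complex numbers
by scaled relative graphs \cite{RHY,LYR}.

\begin{lemma}\label{l:arc}
Let $\theta\in\left]0,1\right]$.
\begin{enumerate}
\item If $\srg U\subset K$, with $K$ compact, and $\srg W\subset D[b_1,b_2]$,
then $(1-\theta)\Id+\theta WU$ and $(1-\theta)\Id+\theta UW$ are Lipschitz
continuous with constant
\begin{equation}\label{e:maxww}
\max_{w\in K,\ w'\in D[b_1,b_2]}|1-\theta+\theta ww'|=\max_K\,(P+Q).
\end{equation}
\item Consider an arc with endpoints $w_0$ and $w_1$, contained in the closed
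upper half of a circle centered on $\RR$. The maximum of $P+Q$ on this arc is
$E(w_0,w_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1: Let $e\ne0$ be the difference of two points, $e'$ the difference of their
images under the inner operator, and $e''$ the difference of their images under
the composition. If $e''=0$, one of the two sets contains $0$ and the bound is
clear. Otherwise $\angle(e,e'')\ge|\angle(e,e')-\angle(e',e'')|$. Choosing
arguments of opposite signs, we obtain $w\in\srg U$ and $w'\in\srg W$ with
$\|(1-\theta)e+\theta e''\|\le|1-\theta+\theta ww'|\,\|e\|$. The maximum over
$w'\in D[b_1,b_2]$ is $P(w)+Q(w)$.

2: On the circle, $P^2$ and $Q^2$ are affine functions of $\re w$. We can thus
parametrize the arc by $t\in[0,1]$ so that $P^2=P_0^2+tX$ and $Q^2=Q_0^2-tY$.
If $XY\le0$, then $P+Q$ is monotone and the condition in the first line of
\eqref{e:E} fails. If $XY>0$, the derivative of $P+Q$ has the sign of the
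strictly decreasing function $XQ-YP$. The maximum is then interior exactly
under that condition. At an interior maximizer we have $(P,Q)=s(X,Y)$ for some
$s$. Since $YP^2+XQ^2=P_1^2Q_0^2-P_0^2Q_1^2$ along the arc, this number equals
$s^2XY(X+Y)$, and $(P+Q)^2=s^2(X+Y)^2$ gives \eqref{e:E}.
\end{proof}

We now prove the proposition.

1: Set $c=1-\tau/(2\beta)$. The operator of EA is
$(c\Id-\tau\cA)-\frac{\tau}{2\beta}(2\beta\cB-\Id)$, and $2\beta\cB-\Id$ is
nonexpansive. Since $2c>\tau/\alpha$, every difference $(x,u)$ of points of the
graph of $\cA$ satisfies
\[
\|cx-\tau u\|^2\le c^2\|x\|^2-\tau(2c-\tau/\alpha)\scal{x}{u}
\le\big(c^2-\tau\rho(2c-\tau/\alpha)\big)\|x\|^2.
\]
Hence \eqref{e:EA} is a Lipschitz constant. On $\HH=\CC$, let $\cA$ be the
multiplication by $a_*$. As $\re a_*=\rho=\alpha|a_*|^2$, this operator is
admissible and gives equality above. Let $\cB$ be the multiplication by $b$,
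where $|1-2\beta b|=1$ and $c-\tau a_*$ is a nonnegative multiple of
$1-2\beta b$. Then EA is the multiplication by a number of modulus
\eqref{e:EA}, so this is also its rate.

2: By \eqref{e:srg}, Lemma~\ref{l:arc} applies with
$K=D[-1,a_2]\cap D[a_1,1]$. The function $P+Q$ is convex and invariant under
conjugation, so it attains its maximum on the upper boundary of $K$. This
boundary consists of two arcs, from $a_1$ to $w_*$ and from $w_*$ to $a_2$,
which gives the upper bound. Conversely, let $(w,w')$ be a maximizer in
\eqref{e:maxww}. By \eqref{e:srg}, the multiplications by $w$ and $w'$ on $\CC$
are the reflected resolvents of admissible operators. For these, relaxed DRS is
the multiplication by $1-\theta+\theta ww'$. \qed

\section{The balanced case}\label{a:bal}

\subsection{A normal form}

In Problem~\ref{pb:opt}, let $\theta\in\left]0,1\right]$ and set
$e_k=z_k-\widehat z$,
\[
U=R_{\tau f}(\widehat z+\cdot)-R_{\tau f}\widehat z,\qquad
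W=R_{\tau g}(R_{\tau f}\widehat z+\cdot)-\widehat z.
\]
By Lemma~\ref{l:refl},
\begin{equation}\label{e:UW}
U\in\cG[a_1,a_2],\quad W\in\cG[b_1,b_2],\quad U0=W0=0,\quad
e_{k+1}=(1-\theta)e_k+\theta WUe_k.
\end{equation}
In this appendix we consider \eqref{e:UW} for any two intervals that are
\emph{balanced}, by which we mean
\[
a_1<0<a_2,\qquad b_1<0<b_2,\qquad a_1b_1=a_2b_2=:p<1.
\]
Set $r=1-\theta+\theta p\in\left]0,1\right[$ and $\gamma=1/r-1$. Define $A>0$,
$B>0$, and $\delta$ by
\begin{equation}\label{e:AB}
A+B=\frac r{\theta p},\qquad
\frac AB=-\frac{a_1}{a_2}=-\frac{b_2}{b_1},\qquad
\delta=\frac{A-B}{A+B}.
\end{equation}
Since $1-r=\theta(1-p)$, we have
\begin{equation}\label{e:key}
\gamma(A-B)=\delta\,\frac{1-p}{p},\qquad\text{and}\qquad
(A+B)(1-\gamma)=2\quad\text{if }\theta=\tfrac12.
\end{equation}
Replacing $(U,W)$ by $(-U,W\circ(-\Id))$ preserves $WU$ and replaces the
intervals by $[-a_2,-a_1]$ and $[-b_2,-b_1]$. This exchanges $A$ and $B$, so we
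may always assume that $A\ge B$. Exchanging the two intervals also just
exchanges $A$ and $B$, so the order of the reflections plays no role.

By \eqref{e:moreau}, there are $\varphi,\psi\in\Gamma_0(\HH)$ such that
\begin{equation}\label{e:rep}
U=a_1\Id+(a_2-a_1)\prox_{B\varphi},\qquad
a_2^{-1}W(a_2\,\cdot)=b_1\Id+(b_2-b_1)\prox_{A\psi}.
\end{equation}
Both functions are minimized at $0$, and we normalize them by
$\varphi(0)=\psi(0)=0$. Then $\varphi$, $\varphi^*$, $\psi$, and $\psi^*$ are
nonnegative. Write $e_k=x_k+Bu_k$ with $u_k\in\partial\varphi(x_k)$. Then
$Ue_k=a_2x_k+a_1Bu_k=a_2(x_k-Au_k)$. Next write $x_k-Au_k=y_k+Av_k$ with
$v_k\in\partial\psi(y_k)$. Then
\[
WUe_k=a_2(b_2y_k+b_1Av_k)=p(y_k-Bv_k)=p\big(e_k-(A+B)(u_k+v_k)\big).
\]
The iteration \eqref{e:UW} therefore takes the form
\begin{equation}\label{e:normal}
\begin{gathered}
e_k=x_k+Bu_k,\qquad y_k=x_k-A(u_k+v_k),\qquad e_{k+1}=r(e_k-u_k-v_k),\\
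u_k\in\partial\varphi(x_k),\qquad v_k\in\partial\psi(y_k).
\end{gathered}
\end{equation}
Conversely, if $\varphi,\psi\in\Gamma_0(\HH)$ are minimized at $0$, then every
solution of \eqref{e:normal} satisfies \eqref{e:UW} with $U$ and $W$ defined by
\eqref{e:rep}.

\subsection{Lyapunov functions}

\begin{lemma}\label{l:lyap}
Suppose that \eqref{e:normal} holds and that $A\ge B$.
\begin{enumerate}
\item\label{l:lyap1} If $B\ge1/2$ and $\gamma(A-B)\le1$, then
$\|e_k\|\le\sqrt{A/B}\;r^k\|e_0\|$ for every $k\in\NN$.
\item\label{l:lyap2} If $\theta=1/2$, $B\ge1$, and $\gamma(A-B)\le4/3$, then
$\|e_k\|\le4\,r^k\|e_0\|$ for every $k\in\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e,x,u,y,v$ denote $e_k,x_k,u_k,y_k,v_k$ divided by $r^k$. Let
$F,F^*,G,G^*$ denote the nonnegative numbers
$\varphi(x_k),\varphi^*(u_k),\psi(y_k),\psi^*(v_k)$ divided by $r^{2k}$. A
subscript $+$ indicates the same quantity at index $k+1$, and
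$\Delta\xi=\xi_+-\xi$. With $d=-(u+v)$, we have
\[
e=x+Bu,\quad\Delta e=d,\quad y=x+Ad,\quad
F+F^*=\scal{x}{u},\quad G+G^*=\scal{y}{v}.
\]
The Fenchel-Young inequality gives $r\scal{x}{u_+}\le F+r^2F_+^*$ and
$r\scal{y_+}{v}\le r^2G_++G^*$. The first of these yields
$\scal{x}{\Delta u}\le\gamma F+rF_+^*-F^*$, and the second is analogous. Hence
\[
\scal{x}{\Delta u}\le\gamma\scal{x}{u}+r\Delta F^*,\qquad
\scal{\Delta y}{v}\le\gamma\scal{y}{v}+r\Delta G.
\]
Let $m,n\in[0,1/\gamma]$ satisfy $m+n=A-B$. Since $\scal{x}{u}\ge0$ and
$\scal{y}{v}\ge0$, we get
\begin{equation}\label{e:ZF}
n\scal{x}{\Delta u}+m\scal{\Delta y}{v}-\scal{x}{u}-\scal{y}{v}
\le r\Delta(nF^*+mG).
\end{equation}
From $x=e-Bu$, $y=e-(A+B)u-Av$, and
$2\scal{\xi}{\Delta\xi}=\Delta\|\xi\|^2-\|\Delta\xi\|^2$, we obtain
\begin{align*}
2\scal{x}{\Delta u}&=\Delta\big(2\scal{x}{u}+B\|u\|^2\big)
-2\scal{d}{u+\Delta u}+B\|\Delta u\|^2,\\
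2\scal{\Delta y}{v}&=-A\Delta\|v\|^2+2\scal{d}{v}
-2(A+B)\scal{\Delta u}{v}+A\|\Delta v\|^2,\\
-2\scal{x}{u}-2\scal{y}{v}&=\Delta\|e\|^2-\|d\|^2-2\scal{d}{Bu+Av}.
\end{align*}
We substitute these in \eqref{e:ZF} and use $(B+n)u+(A-m)v=-(B+n)d$. The
quantity
\[
V=\|e\|^2+n\big(2\scal{x}{u}+B\|u\|^2-2rF^*\big)-m\big(A\|v\|^2+2rG\big)
\]
then satisfies
\begin{multline}\label{e:master}
-\Delta V\ge(2B+2n-1)\|d\|^2-2n\scal{d}{\Delta u}+nB\|\Delta u\|^2\\
+mA\|\Delta v\|^2-2m(A+B)\scal{\Delta u}{v}.
\end{multline}

\ref{l:lyap1}: Take $m=0$ and $n=A-B$. Since $B\ge1/2$, \eqref{e:master} gives
$-\Delta V\ge\frac n2\|2d-\Delta u\|^2\ge0$. Since $0\le F^*\le\scal{x}{u}$,
\[
\|e\|^2\le V\le\|e\|^2+\frac nB\big(\|e\|^2-\|x\|^2\big)\le\frac AB\|e\|^2,
\]
and the claim follows.

\ref{l:lyap2}: Take $m=(A-B)/4$ and $n=3m\le1/\gamma$. By \eqref{e:key},
$\gamma<1$ and $B+2m-1=\gamma/(1-\gamma)$. Therefore $(3m-1)(B+2m-1)\le1$.
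Since $B\ge1$, this implies
\begin{equation}\label{e:m}
m\le\tfrac58,\qquad\text{and}\qquad B<2\quad\text{if }m>\tfrac12.
\end{equation}
Using $v=-d-u$ and $u_+=-d_+-v_+$, we can write the last inner product in
\eqref{e:master} in two ways:
\begin{align*}
-2\scal{\Delta u}{v}&=\Delta\|u\|^2+2\scal{d}{\Delta u}-\|\Delta u\|^2,\\
-2\scal{\Delta u}{v}&=\Delta\big(\|u\|^2-\|d\|^2\big)
-2\scal{d_+}{\Delta v}-\|\Delta v\|^2.
\end{align*}
We use the first with weight $m(2B+m)$ and the second with weight $3m^2$. The
weights add up to $m(A+B)$. For
\[
\widetilde V=V+m(A+B)\|u\|^2-\tfrac{13}2m^2\|d\|^2,
\]
inequality \eqref{e:master} becomes
\begin{align*}
-\Delta\widetilde V\ge{}&\big(2B+6m-1-\tfrac72m^2\big)\|d\|^2
+m\Big[(B-m)\|\Delta u\|^2+2(2B+m-3)\scal{d}{\Delta u}\Big]\\
&+m\Big[(B+m)\|\Delta v\|^2-6m\scal{d_+}{\Delta v}+\tfrac72m\|d_+\|^2\Big].
\end{align*}
The second bracket is nonnegative because $11m\le7B$. Since $m\le1\le B$, we
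have $|2B+m-3|\le\min\{2(B-m),2B-1\}$. The first bracket is therefore at least
\[
-\frac{(2B+m-3)^2}{B-m}\|d\|^2\ge-2(2B-1)\|d\|^2.
\]
As $\frac72m^2\le3m$, we obtain
$-\Delta\widetilde V\ge\big(3m-(2m-1)(2B-1)\big)\|d\|^2$. The coefficient is
clearly nonnegative if $m\le1/2$. If $m>1/2$, it is at least $3m-3(2m-1)\ge0$
by \eqref{e:m}. Thus $\widetilde V$ is nonincreasing.

It remains to compare $\widetilde V$ with
$\|e\|^2=\|x\|^2+2B\scal{x}{u}+B^2\|u\|^2$. Since $m\le5B/8$,
\[
\widetilde V\le\|e\|^2+6m\scal{x}{u}+m(5B+4m)\|u\|^2\le6\|e\|^2.
\]
For the lower bound, set $N=\|x\|^2+A^2\|u\|^2$. From $y+Av=x-Au$ and the
nonnegativity of $\scal{x}{u}$ and $\scal{y}{v}$, we get
\[
A^2\|v\|^2+2A\scal{y}{v}\le\|x-Au\|^2\le N,\qquad
\|y-Av\|\le\|x-Au\|.
\]
Since $2Ad=(y-Av)-(x+Au)$, the second inequality and the parallelogram identity
give $A^2\|d\|^2\le N$. Using also $rF^*\le\scal{x}{u}$ and
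$rG\le\scal{y}{v}$, we find
\begin{align*}
\widetilde V&\ge\|e\|^2+m(5B+4m)\|u\|^2
-\Big(\frac mA+\frac{13m^2}{2A^2}\Big)N\\
&=\|e\|^2-\Big(\frac mA+\frac{13m^2}{2A^2}\Big)\|x\|^2
-m\Big(\frac{13}2m-4B\Big)\|u\|^2\\
&\ge\|e\|^2-\tfrac12\|x\|^2-\tfrac12B^2\|u\|^2\ \ge\ \tfrac12\|e\|^2,
\end{align*}
where we used $m\le A/5$ and $m\le5B/8$. Hence
$\|e_k\|^2\le12\,r^{2k}\|e_0\|^2$.
\end{proof}

\subsection{Slow spirals}

\begin{lemma}\label{l:spiral}
If $\gamma(A-B)>2$, there are convex functions $\varphi,\psi\colon\CC\to\RR$,
minimized at $0$, and a solution of \eqref{e:normal} with $e_k=\zeta^k$, where
$r<|\zeta|<1$.
\end{lemma}

\begin{proof}
Fix $C$ with $1/\gamma<C<(A-B)/2$. Choose $K>1$ so large that
$(A-B-C)K-A\ge C(K-1)$, and set $L=BK^2+CK$. For small $\eta>0$, define
\[
\zeta=r(1+\ii\eta),\quad u=-\ii K\eta+L\eta^2,\quad v=-\ii\eta-u,\quad
x=1-Bu,\quad y=x+\ii A\eta.
\]
Then $r<|\zeta|<1$, and $(e_k,x_k,u_k,y_k,v_k)=\zeta^k(1,x,u,y,v)$ satisfies
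the three equations in \eqref{e:normal}. Moreover,
\[
\bar xu=-\ii K\eta+CK\eta^2+O(\eta^3),\qquad
\bar yv=\ii(K-1)\eta+\big((A-B-C)K-A\big)\eta^2+O(\eta^3).
\]
Both numbers have the form $h=c(\pm\ii\eta+D\eta^2)+O(\eta^3)$, where $c>0$ and
$D>1/\gamma$ do not depend on $\eta$. We construct $\varphi$ from $h=\bar xu$
using only this form, so the same argument gives $\psi$.

We look for $\varphi_0\in\RR$ such that
\begin{equation}\label{e:interp}
(\forall j,k\in\NN)\quad
\varphi_0|\zeta|^{2j}\ge\varphi_0|\zeta|^{2k}+\scal{u_k}{x_j-x_k}.
\end{equation}
Then $\varphi=\sup_k\big(\varphi_0|\zeta|^{2k}+\scal{u_k}{\cdot-x_k}\big)$ is
finite and convex, $u_k\in\partial\varphi(x_k)$, and letting $k\to\infty$ gives
$0\in\partial\varphi(0)$. As in \cite[Lemma~3.1]{PS}, dividing by
$|\zeta|^{2\min\{j,k\}}$ reduces \eqref{e:interp} to
\begin{equation}\label{e:interp2}
(\forall n\ge1)\quad
\re(\bar h\bar\zeta^n)-|\zeta|^{2n}\re h\le\varphi_0(1-|\zeta|^{2n})
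\le\re h-\re(\bar h\zeta^n).
\end{equation}
Since $|\zeta|$ stays bounded away from $1$, we have
$\zeta^n=r^n+\ii nr^n\eta+O(\eta^2)$ uniformly in $n$. Put
$\varphi_0=c\kappa\eta^2$ and $\nu_n=nr^n/(1-r^n)$, and divide
\eqref{e:interp2} by $c\eta^2(1-r^n)$. Up to errors that are $O(\eta)$
uniformly in $n$, it becomes
\begin{equation}\label{e:interp3}
Dr^n\mp\nu_n\le\kappa(1+r^n)\le D\mp\nu_n.
\end{equation}
From $nr^{n-1}\le(1-r^n)/(1-r)\le n$ and $1/\gamma=r/(1-r)$, we get
$r^n/\gamma\le\nu_n\le1/\gamma$. For $\kappa=(D\mp1/\gamma)/2$, both
inequalities in \eqref{e:interp3} therefore hold with a margin of at least
$(D-1/\gamma)(1-r)/2>0$. Hence \eqref{e:interp2} holds for small $\eta$.
\end{proof}

\section{Proofs of Theorems~\ref{t:main} and~\ref{t:tuned}}\label{a:thm}

The next lemma reduces the general case to the balanced one.

\begin{lemma}\label{l:enlarge}
Let $0<p<1$ and $p'\ge p$. Let $a_1<a_2$ and $b_1<b_2$ satisfy
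$-p'\le a_ib_j\le p$ for all $i,j$. Then $[a_1,a_2]$ and $[b_1,b_2]$ are
contained in balanced intervals with product $p$, for which
\begin{equation}\label{e:bounds}
|\delta|\le\frac{p'-p}{p'+p}\qquad\text{and}\qquad
\min\{A,B\}\ge\frac r{\theta(p+p')}.
\end{equation}
\end{lemma}

\begin{proof}
Extend each interval so that it contains $0$; the four products stay in
$[-p',p]$. Among the pairs of intervals that contain these two and satisfy the
same constraints, choose one of maximal total length. It exists by compactness,
because each interval contains a nonzero point. We keep the notation $a_i,b_j$
for its endpoints. Suppose that $a_2b_2<p$. Since neither $a_2$ nor $b_2$ can
be increased, $a_2b_1=a_1b_2=-p'$. Then $p'^2=(a_1b_1)(a_2b_2)<p^2$, a
contradiction. Thus $a_2b_2=p$, and likewise $a_1b_1=p$. Finally,
$A/B=-a_1b_2/p$ and $B/A=-a_2b_1/p$ are at most $p'/p$, which together with
\eqref{e:AB} gives \eqref{e:bounds}.
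\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The statements on $\rate$ follow from the estimates and \eqref{e:sandwich}.

\ref{t:main1}: If $\theta=1$, the estimate holds because $U$ and $W$ are
Lipschitz continuous with constants $\max_i|a_i|$ and $\max_j|b_j|$. Let
$\theta<1$. The assumptions of Problem~\ref{pb:opt} give $-1\le a_ib_j<1$, so
$r=\max\{\lambda(\tau,\theta),c_\theta\}$ lies in $\left]1-\theta,1\right[$.
Set
\[
p=\frac{r-1+\theta}{\theta}\in\left]0,1\right[,\qquad
p'=\min\Big\{1,\frac{r+1-\theta}{\theta}\Big\}\ge p.
\]
Then $-p'\le a_ib_j\le p$. We enlarge the intervals by Lemma~\ref{l:enlarge},
which preserves \eqref{e:UW}, and we assume that $A\ge B$. Since
$\theta(p+p')\le2r$, we have $B\ge1/2$. By \eqref{e:key} and
Lemma~\ref{l:lyap}(\ref{l:lyap1}), it suffices to show that
$\delta(1-p)/p\le1$ and that $\delta\le1/2$, which means $A/B\le3$.

If $r\ge1-2\theta/3$, then $p\ge1/3$. Hence $\delta\le(1-p)/(1+p)\le1/2$ and
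$(1-p)/p\le2$, as required. Otherwise $\sqrt{1-\theta}\le r<1-2\theta/3$, which
forces $\theta>3/4$ and $r<1/2$. Then $\delta\le(1-\theta)/r\le r<1/2$ and
\[
\delta\,\frac{1-p}p\le\frac{r(1-r)}{r-(1-\theta)}\le\frac{r(1-r)}{r-r^2}=1.
\]

\ref{t:main2}: We argue in the same way with
$r=\max\{\lambda(\tau,\frac12),\sqrt7-2\}$, $p=2r-1$, and $p'=1$. Now
\eqref{e:bounds} gives $B\ge1$ and $\delta\le(1-p)/(1+p)=\gamma$. Since
$\gamma\le(\sqrt7-1)/3$, we have $3\gamma^2+2\gamma\le2$, and so
\[
\gamma(A-B)=\frac{2\gamma\delta}{1-\gamma}\le\frac{2\gamma^2}{1-\gamma}
\le\frac43.
\]
Lemma~\ref{l:lyap}(\ref{l:lyap2}) gives the estimate.

\ref{t:main3}: Set $\sigma=1/\lambda_0-1$, so that $\sigma<1<\sigma+\sigma^2$.
Apply Theorem~\ref{t:tuned}(\ref{t:tuned3}), proved below, with $\alpha=\mu=0$
and $\beta\rho=\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tuned}]
Since $1-\sigma^2=(1-\alpha\rho)(1-\beta\rho)$, we have $0<\sigma<1$ and
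$\max\{\alpha\rho,\beta\rho\}\le\sigma^2<\sigma$. Thus
$\tau^*>\max\{\alpha,\beta\}$. For $\theta=1/2$ we have
$r_S(\tau)=\max\{\lambda_{22},\lambda_{11}\}$, where
\[
\frac1{\lambda_{22}}=1+\tau\rho,\qquad
\frac1{\lambda_{11}}=1+\tau\,\frac{\alpha+\beta}{\tau^2+\alpha\beta}.
\]
For $\tau\le\tau^*$, $r_S$ equals $\lambda_{22}$ and is strictly decreasing.
For $\tau\ge\tau^*$, it equals $\lambda_{11}$ and is strictly increasing,
because $\tau^*>\sqrt{\alpha\beta}$. With \eqref{e:sandwich}, this proves the
first assertion. At $\tau=\tau^*$ the intervals \eqref{e:ab} are balanced, and
\eqref{e:AB} and \eqref{e:key} give, for every $\theta\in\left]0,1\right]$,
\begin{equation}\label{e:star}
p=a_2=\frac{1-\sigma}{1+\sigma},\qquad
\delta=\frac{\beta\rho}\sigma,\qquad
\gamma(A-B)=\frac{2\beta\rho}{1-\sigma},\qquad
B=\frac r{\theta(a_2-a_1)}.
\end{equation}

\ref{t:tuned1}: First let $\tau=\tau^*$. Then $r=1/(1+\sigma)$ and
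$B=(1+a_2)/(a_2-a_1)\ge1$, and the hypothesis says that $\gamma(A-B)\le4/3$.
Lemma~\ref{l:lyap}(\ref{l:lyap2}) gives the estimate.

If $\tau<\tau^*$, replace $(\alpha,\beta)$ by $(s\alpha,s\beta)$, where
$s\in\left]0,1\right[$ is chosen by continuity so that the new $\tau^*$ equals
$\tau$. If $\tau>\tau^*$, replace $\rho$ by
$(\alpha+\beta)/(\tau^2+\alpha\beta)<\rho$, which has the same effect. In both
cases the classes grow and $r_S(\tau)$ is unchanged. The hypothesis is
preserved because $\alpha\rho$, $\beta\rho$, and $\sigma$ do not increase. We
are thus back in the first case.

\ref{t:tuned2}: If $0<c\le c'$, then
$\max\{|1-\theta c|,|1-\theta c'|\}\ge(c'-c)/(c'+c)$, with equality only for
$\theta=2/(c+c')$. Take $c'=1-a_1b_2$. Take $c=1-a_2b_2$ if $\tau\le\tau^*$,
and $c=1-a_1b_1$ if $\tau\ge\tau^*$. Then
\[
\frac{c'}c=\frac{1+\tau\rho}{\rho(\tau+\alpha)}\quad(\tau\le\tau^*),\qquad
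\frac{c'}c=\frac{\tau+\beta}{\alpha+\beta}\quad(\tau\ge\tau^*).
\]
This ratio has a strict minimum at $\tau^*$, with value
$(1+\sigma)/(\sigma+\alpha\rho)>1$. Therefore, whenever $\beta\rho<1$,
\begin{equation}\label{e:lower}
\lambda(\tau,\theta)\ge r^*,\quad\text{with strict inequality if }
(\tau,\theta)\ne(\tau^*,\theta^*),
\end{equation}
where $\theta^*=2/(2-a_1-a_2)$, evaluated at $\tau^*$, is the value in
\eqref{e:relaxed}. We have $\theta^*\le1$ because $\alpha\rho\le\sigma^2$. At
$(\tau^*,\theta^*)$ we have $r=r^*=\theta^*(a_2-a_1)/2$, so $B=1/2$. The
hypothesis says that $\gamma(A-B)\le1$, and Lemma~\ref{l:lyap}(\ref{l:lyap1})
gives $\rate(\tau^*,\theta^*)\le r^*$.

\ref{t:tuned3}: At $(\tau^*,\frac12)$ we have
$\lambda_{12},\lambda_{21}\in[0,\frac12]$, so
$\lambda(\tau^*,\frac12)=r=1/(1+\sigma)$. By \eqref{e:star}, $\gamma(A-B)>2$.
Take $\varphi$ and $\psi$ from Lemma~\ref{l:spiral} and define $U$ and $W$ by
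\eqref{e:rep}. By Lemma~\ref{l:refl}, $U=R_{\tau^*f}$ and $W=R_{\tau^*g}$ for
some $f\in\cF_{\rho,\alpha}$ and $g\in\cF_{0,\beta}$. For these functions,
$\widehat z=0$ and DRS generates $z_k=\zeta^k$ with $|\zeta|>r$.
\end{proof}

\section{Proof of Proposition~\ref{p:lip}}\label{a:lip}

\ref{p:lip1}: By Lemma~\ref{l:refl}, Lemma~\ref{l:arc} applies with
$K=D[a_1,a_2]$. The function $P+Q$ attains its maximum over $K$ on the upper
half circle, so $\lip(\tau,\theta)\le E(a_1,a_2)$. Conversely, choose a
maximizer $(w,w')$ in \eqref{e:maxww} with both points on the boundary circles.
In $\RR^2=\CC$, any vector is mapped to any other vector of the same length by
a reflection across a line through $0$. There are therefore such reflections
$M_1$ and $M_2$ for which
\[
U=\frac{a_1+a_2}2\Id+\frac{a_2-a_1}2M_1,\qquad
W=\frac{b_1+b_2}2\Id+\frac{b_2-b_1}2M_2
\]
satisfy $U1=w$ and $Ww=ww'$. These maps are symmetric, with eigenvalues
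$a_1,a_2$ and $b_1,b_2$. By Lemma~\ref{l:refl}, they equal $R_{\tau f}$ and
$R_{\tau g}$ for admissible $f$ and $g$, which are quadratic if
$\alpha\beta>0$. The iteration operator is then linear and maps $1$ to
$1-\theta+\theta ww'$, which proves equality. The other order of the
reflections is treated in the same way.

\ref{p:lip2}: At $\tau=\tau^*$, we have
$P(a_i)+Q(a_i)=\max_j|\lambda_{ij}|\ge1-\theta+\theta p$ for $i=1,2$. Since
$\beta>0$, \eqref{e:star} gives $\delta>0$, so $|a_1|\ne a_2$ and $Y\ne0$. In
the parametrization of Lemma~\ref{l:arc}, $P+Q$ is then strictly concave. Hence
$\lip(\tau^*,\theta)>1-\theta+\theta p$. This proves the first inequality at
$\tau^*$ and the second at $(\tau^*,\theta^*)$. For all other parameters, they
follow from \eqref{e:sandwich}, the strict minimality of $r_S$ at $\tau^*$, and
\eqref{e:lower}. \qed

\end{document}
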